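# Minimax Contextual Bandits under Margin Conditions with Selective Treatment Effect Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline policy learning is faster when few contexts have a small treatment effect. We determine when a contextual bandit can share this speedup. For every convex, symmetric class of treatment effects that meets a mild richness condition, and every margin exponent $\alpha\le1$, we characterize the minimax regret up to logarithmic factors. It equals $T$ times the minimax regret of a policy learned offline from $T$ fully observed samples. The restriction $\alpha\le 1$ is sharp. For convex, symmetric classes with fat-shattering dimension $O(\delta^{-p})$, the worst-case regret exponent for every $\alpha$ is
$$\max\Big\{\frac{1+p}{2+\alpha+p},\ \frac{1}{2+\alpha(1-p)_+}\Big\}.$$
Without convexity, the second term becomes $1/2$. One reduction attains all of these rates. It does not know $\alpha$, and it needs no model of the confounder and no density assumption on the contexts.

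## 1 INTRODUCTION

We consider stochastic contextual bandits with general function classes. Carranza, Krishnamurthy and Athey (2023) showed that a learner needs to estimate only the differences between mean rewards, that is, the treatment effects. For a class with metric entropy $\delta^{-p}$ and a rate-optimal oracle, their reduction has regret about $T^{(1+p)/(2+p)}$. This is optimal when the actions can be nearly tied at every context.

Often only a few contexts are near a tie. The *margin condition* says that the fraction of contexts with effect smaller than $t$ is $O(t^\alpha)$. It holds with $\alpha=1$ whenever the treatment effect has a bounded density. Under this condition, offline learners have per-round regret $T^{-(1+\alpha)/(2+\alpha+p)}$ (Audibert and Tsybakov, 2007).

Reductions based on inverse gap weighting do not improve in this way. They give every action a minimum probability set by the oracle's squared-error rate, and this exploration alone costs $T^{(1+p)/(2+p)}$. There is also an obstacle for all algorithms. An action that looks clearly bad may be best on a small, unknown set of contexts, and searching for that set is expensive.

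We show that this search never costs more than offline learning, up to logarithms, if the class is convex and symmetric and $\alpha\le1$. Such classes include norm balls of linear, kernel, Hölder, Sobolev and total variation models, and signed mixtures of trees or neurons. We then find the worst-case price of exploration for larger $\alpha$.

The key step is a further change of estimation target. In place of a small squared error, we ask the oracle for a given accuracy on almost all contexts where it answers, and we let it abstain half of the time. We prove that for every convex, symmetric class, abstention allows the usual bound on the fraction of errors to be *squared*.

### 1.1 Related Work

**Contextual Bandits.** Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022) reduce contextual bandits to regression; see Qin and Zhang (2026) for a recent extension. Margin-dependent rates are known for linear models with diverse contexts (Goldenshluger and Zeevi, 2013). They are also known for Hölder models whose context density is bounded above and below (Perchet and Rigollet, 2013; Hu, Kallus and Mao, 2022). Those additional assumptions permit faster rates than ours.

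For general classes, the closest work is Foster, Rakhlin, Simchi-Levi and Xu (2021). They obtain bounds under a uniform gap in terms of disagreement coefficients and star numbers. They also identify the $\sqrt T$ obstruction that we use in one lower bound; see Hanneke and Yang (2015) for its active learning counterpart. To our knowledge, minimax regret under margin conditions was not previously known for general classes.

**Heterogeneous Treatment Effect Estimation.** The $R$-learner (Nie and Wager, 2021) controls a weighted squared error. Our oracle is closer to the abstaining predictors used in active learning (Zhang and Chaudhuri, 2014; Kane et al., 2017). We combine it with the accuracy levels of Auer (2002).

Three estimation tools are adapted from earlier work. These are minimum distance tests (Yatracos, 1985; Amortila, Cao and Krishnamurthy, 2024), minimax linear estimation (Donoho, 1994), and projections of small Gaussian width (Milman and Pisier, 1987). The main new tool is Lemma 1.

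## 2 PRELIMINARIES

**Learning Setting.** There are $K$ actions and a known horizon $T\ge3$. The pairs $(x_t,r_t)\in\mathcal X\times[0,1]^K$ are i.i.d., and $P$ is the unknown law of $x_t$. After seeing $x_t$, the learner picks $a_t$ and sees only $r_t(a_t)$. Write
$$f^*(x,a)=\mathbb E[r(a)\mid x],\qquad \Gamma(x,a)=\max_b f^*(x,b)-f^*(x,a),\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Gamma(x_t,a_t).$$
We call $\Gamma(x,a)$ the *gap* of $a$. Each treatment effect $\tau_{ab}=f^*(\cdot,a)-f^*(\cdot,b)$, for $a<b$, lies in a known class $\mathcal G\subset[-1,1]^{\mathcal X}$. The confounder, meaning the part of $f^*$ common to all actions, is arbitrary.

**Margin Condition.** Let $M(t)$ be the probability that two distinct actions have gap at most $t$. For two actions, $M(t)=P(|\tau_{12}|\le t)$. The *$\alpha$-margin condition* (Mammen and Tsybakov, 1999) is $M(t)\le(t/t_0)^\alpha$ for all $t>0$, where $t_0>0$ is a constant. It is vacuous for $\alpha=0$.

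**Model Complexity.** A class $F$ *$\delta$-shatters* a finite set $A$ if there is a vector $w$ with the following property. For every $\sigma\in\{\pm1\}^A$, some $f\in F$ has $\sigma_i(f_i-w_i)\ge\delta$ on $A$. Let $\mathrm{fat}(F,\delta)$ be the supremum of the sizes of such sets, and let
$$d(\delta)=\max\{1,\mathrm{fat}(\mathcal G,\delta)\}.$$

A class is *absolutely convex* if it is convex and closed under negation. Such a class contains the whole cube $[-\delta,\delta]^A$ on any set $A$ that it $\delta$-shatters. Indeed, the convex hull of the vectors $(f_\sigma-f_{-\sigma})/2$ has support function at least $\delta\|\cdot\|_1$.

Our general lower bound needs the class to allow large effects at some contexts and small effects at others. Call $\mathcal G$ *anchored* if there are $c_0\in(0,1]$, $g_0\in\mathcal G$ and $x_0$ such that $g_0(x_0)=c_0$ and
$$\mathrm{fat}\big(\mathcal G|_{\{g_0=0\}},\,c_0\delta\big)\ge c_0\,d(\delta)\qquad\text{for all }\delta\le1 .$$
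Hölder and total variation balls are anchored, with $g_0$ a bump function. Any nonzero absolutely convex class becomes anchored after adding one context with its own free coefficient.

**Additional Notation.** We write $A\lesssim B$ for $A\le C(\log T)^C B$. The constant $C$ may depend on $\alpha$, $t_0$, $p$ and the constant in an assumption $d(\delta)=O(\delta^{-p})$. It does not otherwise depend on $\mathcal G$, $P$ or $K$. We suppress questions of measurability, which do not arise for countable $\mathcal X$.

## 3 SELECTIVE TREATMENT EFFECT ORACLE

### 3.1 Selective Oracle

The oracle receives an accuracy $\Delta$ and $n$ i.i.d. pairs $(x_i,Y_i)$. Here $Y_i\in[-1,1]$ and $\mathbb E[Y_i\mid x_i]=\tau(x_i)$ for some $\tau\in\mathcal G$. It returns $\hat\tau:\mathcal X\to\mathbb R\cup\{\bot\}$, where $\bot$ denotes abstention.

**Definition 1.** The oracle is *selective with rate $q$* if, for every such data distribution and a fresh context $x$,
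$$\mathbb P\big(\hat\tau(x)=\bot\big)\le\tfrac12,\qquad \mathbb P\big(\hat\tau(x)\ne\bot,\ |\hat\tau(x)-\tau(x)|>\Delta\big)\le q(n,\Delta).$$
The probabilities are over $x$, the data and the oracle's randomness. For $n=0$, the oracle returns the zero function and $q(0,\Delta)=1$.

### 3.2 Oracle Rates

**Proposition 1.** *Let $1\le n\le2T$ and $1/(2T)\le\Delta\le1/2$. There are selective oracles with the following rates, up to an additive $O(1/T)$.*

*(a) For any class, $q\lesssim d(\Delta/40)/(n\Delta^2)$.*

*(b) For an absolutely convex class and any $\delta\ge1/T$,*
$$q\lesssim\Big(\frac{d(\delta)}{n\Delta^2}\Big)^2+\Big(\frac\delta\Delta\Big)^2 .$$

*(c) For an absolutely convex class with $d(\delta)=O(\delta^{-p})$ and $p<1$, $\ q\lesssim(n\Delta^2)^{-1/p}/\Delta$.*

*(d) Under the conditions of (c), $q=0$ for all $n\ge n_0$, where $n_0\lesssim\Delta^{-2-p/(1-p)}$.*

Appendix A has the proof. The bounds depend only on known quantities, so for each $(n,\Delta)$ we use the construction with the best bound.

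### 3.3 Benefits of Abstention

Part (b) rests on a geometric fact. If an absolutely convex class is localized in Euclidean norm, its dimension falls on at least half of the coordinates.

**Lemma 1.** *Let $F\subset\mathbb R^n$ be absolutely convex, with a sup-norm $\delta$-cover of size at most $e^H$, where $1\le H\le n/32$. Let $F_r=\{f\in F:\|f\|_2\le r\}$, and suppose*
$$\eta:=\frac{r^2}{n\gamma^2}+\frac\delta\gamma\le\frac1{64}.$$
*Then some $S\subset[n]$ with $|S|\ge n/2$ satisfies $\mathrm{fat}(F_r|_S,\gamma)\le2^{11}H\eta$.*

The reason is that many disjoint shattered sets could be averaged into one large set that is nearly shattered at a finer scale. This would violate the covering bound.

To see why the square in (b) matters, fix a target scale $\delta$. Randomizing $n=d(\delta)/(\delta\Delta)$ times on contexts with gap about $\Delta\ge\delta$ costs $d(\delta)/\delta$. Part (b) then gives $q\lesssim(\delta/\Delta)^2$, whereas (a) may give only $\delta/\Delta$. The remaining errors cost about $T\Delta^{1+\alpha}(\delta/\Delta)^2$. This is at most $T\delta^{1+\alpha}$ at every scale exactly when $\alpha\le1$.

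## 4 ALGORITHM

**Algorithm 1: Selective Treatment Effect Elimination.** Start with any policy $\pi_0$. In epoch $m=1,2,\dots$, let $N=2^m$ and let $A_1(x)$ contain all actions. For each level $\ell=1,\dots,m$, put $\Delta_\ell=2^{-\ell}$ and do the following.

1. For each pair $a<b$, set $U=\{x:a,b\in A_\ell(x)\}$ and run $m$ *stages*. A stage has three steps.
   - **Count.** Play $\pi_{m-1}$ for $N$ rounds. Let $Z$ be the number of these contexts that lie in $U$. Let $n$ minimize $n+Zq(n,\Delta_\ell)$ over $0\le n\le Z$.
   - **Experiment.** Continue until $n$ further contexts have fallen in $U$. On each of them, choose $a$ or $b$ by a fair coin. Record $Y=2r_t(a)-1$ if $a$ is chosen and $Y=1-2r_t(b)$ if $b$ is chosen. Play $\pi_{m-1}$ outside $U$.
   - **Fit.** Call the oracle on these samples with accuracy $\Delta_\ell$. Wherever it answers on $U$, let $\hat\tau_{ab}$ be its answer and remove that context from $U$.

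   After the last stage, set $\hat\tau_{ab}=0$ on the rest of $U$. Put $\hat\tau_{ba}=-\hat\tau_{ab}$.

2. Let $A_{\ell+1}(x)$ contain each $a\in A_\ell(x)$ with $\hat\tau_{ba}(x)\le\Delta_\ell$ for all other $b\in A_\ell(x)$. If this set is empty, keep $A_\ell(x)$.

At the end of the epoch, let $\pi_m(x)$ be the first action in $A_{m+1}(x)$.

**Adaptive Behavior.** The recorded outcome has conditional mean $\tau_{ab}(x)$ for any confounder. The count $Z$ measures how many contexts remain undecided, so the margin need not be known. The algorithm makes $O(K^2\log^3T)$ oracle calls.

## 5 MAIN RESULTS

The first theorem holds for any selective oracle. Define
$$\psi_\Delta(u)=\min_{0\le n\le 2T}\{n+u\,q(n,\Delta)\}.$$

**Theorem 1 (Reduction).** *With the maximum taken over $\Delta=2^{-\ell}\in[1/(2T),1/2]$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\lesssim K^4\Big(1+\max_\Delta\ \Delta\,\psi_\Delta\big(TM(4\Delta)\big)\Big).$$

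Our central result characterizes the minimax regret class by class. Let
$$\mathfrak R_\alpha(T)=\inf_{0<\delta\le2}\Big\{\frac{d(\delta)}\delta+T\delta^{1+\alpha}\Big\}.$$

**Theorem 2 (Every absolutely convex class).** *Let $\mathcal G$ be absolutely convex.*

*(i) With the oracle of Proposition 1, for every instance and every $\delta\in(0,2]$,*
$$\mathrm{Reg}(T)\lesssim K^4\Big(\frac{d(\delta)}\delta+T\delta^2\sup_{t\ge\delta}\frac{M(t)}t\Big).$$
*In particular, $\mathrm{Reg}(T)\lesssim K^4\,\mathfrak R_\alpha(T)$ under the $\alpha$-margin condition, for every $\alpha\in[0,1]$.*

*(ii) Let $\mathcal G$ be anchored, $K=2$, $\alpha\ge0$ and $t_0\le c_0/4$. Every algorithm has regret at least $c\,\mathfrak R_\alpha(T)$ on some $\alpha$-margin instance, where $c>0$ depends only on $c_0$ and $\alpha$. Moreover, every policy learned offline from $T$ samples with both rewards revealed has expected per-round regret at least $c\,\mathfrak R_\alpha(T)/T$ on some such instance.*

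The theorem imposes no growth condition on $d$. For two actions, the offline rate $\mathfrak R_\alpha(T)/T$ is attainable up to logarithms for every $\alpha$ (Remark 1). The next result shows where bandits stop keeping pace.

**Theorem 3 (All margin exponents).** *Let $p>0$ and $\alpha\ge0$. Assume $d(\delta)=O(\delta^{-p})$ and the $\alpha$-margin condition. With the oracle of Proposition 1, $\mathrm{Reg}(T)\lesssim K^4T^{\rho}$, where*
$$\rho=\begin{cases}\max\Big\{\dfrac{1+p}{2+\alpha+p},\ \dfrac12\Big\}&\text{for any class},\\[3mm]\max\Big\{\dfrac{1+p}{2+\alpha+p},\ \dfrac1{2+\alpha(1-p)_+}\Big\}&\text{for an absolutely convex class}.\end{cases}$$
*Both exponents are optimal. For each $p$ and each case there is a class on which, for all $\alpha$, every algorithm has worst-case regret $\Omega(T^\rho)$ with $K=2$ and $t_0=1/4$.*

The first term is the offline exponent. It is therefore achievable for all classes exactly when $\alpha\le p$. It is achievable for all absolutely convex classes exactly when $\alpha\le\max\{p,1/p\}$. Taking $p=1$ shows that the characterization in Theorem 2 fails for every $\alpha>1$.

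**Example 1.** The following are regret bounds for $\alpha=1$, without logarithms or factors of $K$. They hold for every context distribution that satisfies the margin condition.

| Treatment effect class | Inverse gap weighting | Theorem 2 |
|---|---|---|
| Linear, dimension $D$ | $\sqrt{DT}$ | $D^{2/3}T^{1/3}$ |
| Bounded variation on $[0,1]$ | $T^{2/3}$ | $T^{1/2}$ |
| $\beta$-Hölder on $[0,1]^D$ | $T^{(\beta+D)/(2\beta+D)}$ | $T^{(\beta+D)/(3\beta+D)}$ |
| Unit ball of a bounded kernel | $T^{3/4}$ | $T^{3/5}$ |

**Limitations.** The reduction is efficient, but the general oracles in Proposition 1(a,b) search over covers and are not. Section 6 gives efficient cases. We have not optimized the dependence on $K$ or the logarithms. Our margin condition counts exact ties, which some versions in the literature exclude.

## 6 EXTENSIONS

**Squared Error Oracles.** Suppose an estimator has expected squared error $O(n^{-2/(2+p)})$ under every context distribution. By Markov's inequality it is selective, with $q=O(n^{-2/(2+p)}/\Delta^2)$. Take $n=\lceil(T\Delta^{\alpha-2})^{(2+p)/(4+p)}\rceil$ in the argument of Appendix B.3. This gives the exponent
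$$\max\Big\{\frac{1+p}{2+\alpha+p},\ \frac{2+p}{4+p}\Big\}.$$
So an $R$-loss oracle with such a rate already improves on inverse gap weighting for every $\alpha>0$. It is optimal when $\alpha\le p/(2+p)$.

**Kernel Classes.** Let $\mathcal G$ be the unit ball of a reproducing kernel Hilbert space. For a Gram matrix $\mathbf K$ on $n$ points, let $\mathbf V=\mathbf K(\mathbf K+n\delta^2I)^{-1}$. Suppose $\operatorname{tr}\mathbf V\le d_{\rm eff}(\delta)$ for every design, with $d_{\rm eff}\ge1$.

In the setting of Appendix A.1, predict $\mathbf Vy$ and abstain where $\mathbf V_{ii}>2d_{\rm eff}(\delta)/n$. The squared bias sums to at most $n\delta^2/4$, and row $i$ has squared norm at most $\mathbf V_{ii}$. Hence $q=O(\delta^2/\Delta^2+1/T)$ once $n\ge C\,d_{\rm eff}(\delta)\Delta^{-2}\log T$. Theorem 2(i) then holds in polynomial time, with $d_{\rm eff}$ in place of $d$.

**Misspecification.** Suppose the effects are within a known sup-norm distance $\varepsilon$ of an absolutely convex $\mathcal G$. The $\varepsilon$-neighborhood of $\mathcal G$ in $[-1,1]^{\mathcal X}$ is absolutely convex, and its dimension at scale $\delta+\varepsilon$ is at most $d(\delta)$. For $\alpha\le1$, Theorem 2 gives regret $\lesssim K^4(\mathfrak R_\alpha(T)+T\varepsilon^{1+\alpha})$.

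**Non-stationary Confounder.** Round each $Y$ randomly to $\pm1$, preserving its mean. Its conditional law then depends only on $\tau_{ab}(x)$. All upper bounds therefore hold when the confounder changes adaptively between rounds.

## 7 CONCLUSION

For convex, symmetric treatment effect models with margin exponent at most one, learning while acting is as easy as learning offline, up to logarithms. Beyond that threshold exploration can cost a polynomial factor, and we determined its worst-case exponent. It remains open whether the squared rate in Proposition 1(b) can always be attained with polynomially many calls to an $R$-loss minimizer.

## References

- Alon, Ben-David, Cesa-Bianchi and Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*.
- Amortila, Cao and Krishnamurthy (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*.
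- Anthony and Bartlett (1999). *Neural Network Learning: Theoretical Foundations*.
- Audibert and Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Carranza, Krishnamurthy and Athey (2023). Flexible and efficient contextual bandits with heterogeneous treatment effect oracles. *AISTATS*.
- Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Foster and Rakhlin (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Foster, Rakhlin, Simchi-Levi and Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.
- Goldenshluger and Zeevi (2013). A linear response bandit problem. *Stochastic Systems*.
- Hanneke and Yang (2015). Minimax analysis of active learning. *JMLR*.
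- Hu, Kallus and Mao (2022). Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Oper. Res.*
- Kane, Lovett, Moran and Zhang (2017). Active classification with comparison queries. *FOCS*.
- Mammen and Tsybakov (1999). Smooth discrimination analysis. *Ann. Statist.*
- Milman and Pisier (1987). Gaussian processes and mixed volumes. *Ann. Probab.*
- Nie and Wager (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*.
- Perchet and Rigollet (2013). The multi-armed bandit problem with covariates. *Ann. Statist.*
- Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry*.
- Qin and Zhang (2026). Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
- Simchi-Levi and Xu (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*
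- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
- Zhang and Chaudhuri (2014). Beyond disagreement-based agnostic active learning. *NeurIPS*.

## A SELECTIVE ORACLE ESTIMATION RATES

We use two published results, along with standard concentration inequalities and Dudley's entropy integral.

**Fact 1** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). *Every $F\subset[-2,2]^n$ contains a sup-norm $\epsilon$-cover whose log-size is at most $C(1+\mathrm{fat}(F,\epsilon/8))\log^2(2+n/\epsilon)$.*

**Fact 2** (the $K$-convexity bound; Pisier, 1989, Chapter 2). *Let $h$ be a seminorm on $\mathbb R^n$ and let $z$ be standard Gaussian. For square-integrable $\Phi:\mathbb R^n\to\mathbb R^n$, put $B=\mathbb E[\Phi(z)z^\top]$. Then $\mathbb Eh(Bz)\le C\log(n+1)\,(\mathbb Eh(\Phi(z))^2)^{1/2}$.*

### A.1 Reduction to a Fixed Design

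Fix contexts $x_1,\dots,x_n$. Let $F\subset[-1,1]^n$ be the closure of the restriction of $\mathcal G$ to them. Taking the closure does not increase covering numbers. Let $\theta=(\tau(x_i))_i\in F$.

Give each index an independent uniform tag $\omega_i\in\{0,1,2\}$, and hide $Y_i$ when $\omega_i=0$. The variables
$$y_i=3Y_i\mathbf 1\{\omega_i=1\}$$
are independent, lie in $[-3,3]$, and have means $\theta_i$. Write $\xi=y-\theta$.

Each procedure below chooses a set $S$ with $|S|\ge n/2$ from the contexts alone. It then predicts $\hat\theta_i$ for every $i\in S$ with tag $0$. An *error* is such an index with $|\hat\theta_i-\theta_i|>\Delta$.

**Lemma 2.** *Suppose a procedure makes at most $(n+1)\bar q$ errors in expectation on every design of size $n+1$. Then there is a selective oracle with $q(n,\Delta)\le3\bar q$.*

*Proof.* Insert the query context at a uniformly random position $I$ among the training contexts. Give it tag $0$, and tag the others at random. Abstain if $I\notin S$, and otherwise return $\hat\theta_I$.

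The $n+1$ contexts are i.i.d. and independent of $I$, so $\mathbb P(I\notin S)\le1/2$. The procedure sees the tagged experiment conditioned on $\omega_I=0$. This event has probability $1/3$, so the error probability is at most $3\bar q$. ∎

It remains to bound the expected fraction of errors on a fixed design. Failure events of probability $O(1/T)$ account for the additive term in Proposition 1.

### A.2 Proof of Proposition 1(a)

**Lemma 3.** *Let $y$ have independent coordinates in $[-3,3]$ and mean $\theta$. Let $\mathcal C$ be a finite set containing some $c^*$ with $\|c^*-\theta\|_\infty\le\epsilon$. Put $\Lambda=18\log(4|\mathcal C|T)$. There is an estimator that, with probability at least $1-1/T$, is off by more than $5\epsilon$ on at most $2\Lambda/\epsilon^2$ coordinates.*

*Proof.* For $u,v\in\mathcal C$, let $I_{uv}=\{i:u_i-v_i>4\epsilon\}$. Return any $u\in\mathcal C$ such that, for all $v\in\mathcal C$ and $I\in\{I_{uv},I_{vu}\}$,
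$$\Big|\sum_{i\in I}(y_i-u_i)\Big|\le\epsilon|I|+\sqrt{\Lambda|I|}.$$
By Hoeffding's inequality and a union bound, $c^*$ passes these tests with probability at least $1-1/T$.

Suppose $u$ passes as well. For $I\in\{I_{uc^*},I_{c^*u}\}$, the triangle inequality gives $4\epsilon|I|\le2\epsilon|I|+2\sqrt{\Lambda|I|}$, so $|I|\le\Lambda/\epsilon^2$. Outside these two sets, $|u_i-\theta_i|\le5\epsilon$. ∎

For (a), take $S=[n]$, $\epsilon=\Delta/5$ and the cover from Fact 1. ∎

### A.3 Proof of Lemma 1

Let $\nu_0=\lfloor1/(64\eta)\rfloor\ge1/(128\eta)$ and $k=\lfloor16H/\nu_0\rfloor+1$. Take a maximal family of disjoint $k$-element sets $B_1,\dots,B_L$, each $\gamma$-shattered by $F_r$. Let $S$ be the complement of their union. By maximality,
$$\mathrm{fat}(F_r|_S,\gamma)\le k-1\le2^{11}H\eta .$$
It suffices to show that $Lk\le n/2$.

Suppose not, and put $\nu=\min\{\nu_0,L\}$. Both $\nu_0k$ and $Lk$ exceed $16H$, so
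$$\nu k>16H.\tag{1}$$

**Averaging.** For each $j$ and $\sigma\in\{\pm1\}^{B_j}$, choose $f_{j,\sigma}\in F_r$ equal to $\gamma\sigma$ on $B_j$. By symmetry we may take $f_{j,-\sigma}=-f_{j,\sigma}$. Draw independent uniform signs $\sigma_i$ on all coordinates, and write $f_j=f_{j,\sigma|_{B_j}}$. The vectors $f_j$ are independent and have mean zero.

Let $J$ be a uniformly random $\nu$-element subset of $[L]$, independent of the signs. Put $B=\bigcup_{j\in J}B_j$ and
$$\bar f=\frac1\nu\sum_{j\in J}f_j\in F .$$
On $B$ we have $\nu\bar f=\gamma\sigma+w$, where $w=\sum_{j\in J\setminus\{j'\}}f_j$ on the block $B_{j'}$. Cross terms vanish in expectation. Two given indices both lie in $J$ with probability at most $(\nu/L)^2$. Therefore
$$\mathbb E\|w\|_2^2\le\frac{\nu^2}{L^2}\sum_j\sum_{j'\ne j}\mathbb E\big\|f_j|_{B_{j'}}\big\|_2^2\le\frac{\nu^2r^2}L\le\frac{2\nu^2kr^2}n\le\frac{\nu k\gamma^2}{32}.$$
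Fix a set $J$ for which this bound holds in expectation over the signs.

**Counting.** Let $c$ be a cover element within $\delta$ of $\bar f$. Say that $i\in B$ is a *mismatch* if $\sigma_ic_i\le0$. Since $\nu\delta\le\gamma/2$, a mismatch requires $|w_i|\ge\gamma/2$. The expected number of mismatches is thus at most $\nu k/8$. With probability at least $1/2$, there are at most $\nu k/4$ of them.

For any fixed $c$, Hoeffding's inequality bounds the probability of at most $\nu k/4$ mismatches by $e^{-\nu k/8}$. A union bound over the cover gives $1/2\le e^{H-\nu k/8}$. Hence $\nu k\le16H$, which contradicts (1). ∎

### A.4 Proof of Proposition 1(b)

Take an $8\delta$-cover $\mathcal C\subset F$ in sup norm, and set $H=\log(2|\mathcal C|T)$. By Fact 1, $H\lesssim d(\delta)$.

**Pilot estimate.** Let $\tilde\theta$ minimize $\|y-c\|_2$ over $\mathcal C$, and let $c^*\in\mathcal C$ be within $8\delta$ of $\theta$. With probability at least $1-1/T$, we have $\langle\xi,c-c^*\rangle\le\sqrt{18H}\,\|c-c^*\|_2$ for all $c\in\mathcal C$. On this event,
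$$\|\tilde\theta-c^*\|_2^2\le2\langle y-c^*,\tilde\theta-c^*\rangle\le2\|\tilde\theta-c^*\|_2\big(8\delta\sqrt n+\sqrt{18H}\big).$$
It follows that $\|\tilde\theta-\theta\|_2\le r:=24\delta\sqrt n+2\sqrt{18H}$. Since $F-F=2F$,
$$\theta-\tilde\theta\in F':=\{f\in2F:\|f\|_2\le r\}.$$

**Abstention set.** Apply Lemma 1 to $2F$, with cover radius $16\delta$ and $\gamma=\Delta/40$. If its hypotheses fail, then $\delta/\Delta$ or $H/(n\Delta^2)$ exceeds an absolute constant, and (b) is trivial. Otherwise we obtain a set $S$, depending only on the contexts, with
$$k:=\mathrm{fat}(F'|_S,\gamma)\le CH\Big(\frac H{n\Delta^2}+\frac\delta\Delta\Big).$$

**Final estimate.** If $k=0$, every $f\in F'$ has $|f_i|<\gamma$ on $S$. Then $\tilde\theta$ makes no errors on the pilot event.

If $k\ge1$, condition on $y$ and on the set $I=\{i:\omega_i\ne1\}$. For $i\in I$, the variables $2Y_i\mathbf 1\{\omega_i=2\}$ are still independent, with means $\theta_i$. By Fact 1, the set $(\tilde\theta+F')|_{S\cap I}$ has a $\Delta/5$-cover of log-size $\lesssim k$. Lemma 3, applied to these variables and this cover, makes $\lesssim k/\Delta^2$ errors.

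In both cases, the fraction of errors is
$$\lesssim\frac k{n\Delta^2}\lesssim\frac H{n\Delta^2}\Big(\frac H{n\Delta^2}+\frac\delta\Delta\Big)\lesssim\Big(\frac{d(\delta)}{n\Delta^2}\Big)^2+\Big(\frac\delta\Delta\Big)^2.\qquad∎$$

### A.5 Proof of Proposition 1(c)

Let $h(v)=\sup_{f\in F}\langle v,f\rangle$, which is a seminorm. Let $z$ be a standard Gaussian vector.

**Lemma 4.** *Under the conditions of (c), for each $\kappa\in[1,n]$ there is an orthogonal projection $Q$ with*
$$\operatorname{rank}Q\lesssim\kappa,\qquad\mathbb Eh\big((I-Q)z\big)\lesssim\sqrt n\,\kappa^{1/2-1/p}.$$

*Proof.* Put $\lambda=\kappa^{1/2+1/p}/\sqrt n$, and let $\Pi$ be the Euclidean projection onto $\lambda F$. Its optimality condition is $\lambda h(z-\Pi z)=\langle z-\Pi z,\Pi z\rangle$. Therefore
$$\Omega(z):=\sup_{f\in\lambda F}\big\{2\langle z,f\rangle-\|f\|_2^2\big\}=\langle z,\Pi z\rangle+\lambda h(z-\Pi z),\tag{2}$$
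and both terms on the right are nonnegative.

We first show that $(\mathbb E\Omega^2)^{1/2}\lesssim\kappa$. For $s\le1$, Fact 1 gives a Euclidean $s\sqrt\kappa$-cover of $\lambda F$ with log-size $\lesssim\kappa s^{-p}\log^2(2/s)$. Write $f=c+v$, where $c$ is in the cover for $s=1$, $v\in2\lambda F$ and $\|v\|_2\le\sqrt\kappa$. Using $\|f\|_2^2\ge\|c\|_2^2/2-\|v\|_2^2$, we get
$$2\langle z,f\rangle-\|f\|_2^2\le2\big\langle z,c/\|c\|_2\big\rangle^2+\kappa+2\langle z,v\rangle,$$
where the first term is zero if $c=0$. The maximum of that term over the cover has $L_2$ norm $\lesssim\kappa$. By Dudley's integral and Gaussian concentration, the supremum of the last term has $L_2$ norm
$$\lesssim\kappa\int_0^1s^{-p/2}\log(2/s)\,ds\lesssim\kappa .$$

Now let $J=\mathbb E[(\Pi z)z^\top]$. The map $\Pi$ is Lipschitz and is the gradient of the convex function $\Omega/2$. Gaussian integration by parts gives $J=\mathbb E\nabla\Pi(z)$, so $J$ is symmetric and positive semidefinite. By (2), $\operatorname{tr}J\lesssim\kappa$. By (2) and Fact 2 with $\Phi(z)=z-\Pi z$,
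$$\mathbb Eh\big((I-J)z\big)\lesssim\kappa/\lambda=\sqrt n\,\kappa^{1/2-1/p}.$$

Let $Q$ project onto the eigenvectors of $J$ with eigenvalue at least $1/2$. Then $\operatorname{rank}Q\le2\operatorname{tr}J$ and $I-Q\preceq4(I-J)^2$. By Jensen's inequality, enlarging the covariance of a centered Gaussian vector can only increase its expected seminorm. Hence $\mathbb Eh((I-Q)z)\le2\,\mathbb Eh((I-J)z)$. ∎

To prove (c), take $\kappa=n\Delta^2/(C_1\log T)^{C_1}$ for a large constant $C_1$. If $\kappa<1$, the claim is trivial. Otherwise let $S=\{i:Q_{ii}\le2\operatorname{rank}(Q)/n\}$, which has at least $n/2$ elements.

Let $\hat f$ minimize $\|(I-Q)(y-f)\|_2$ over $F$, and predict $\hat\theta=Qy+(I-Q)\hat f$. Then
$$\hat\theta-\theta=Q\xi+(I-Q)(\hat f-\theta).$$
Row $i$ of $Q$ has squared norm $Q_{ii}$. So for $i\in S$, Hoeffding's inequality gives $|(Q\xi)_i|\le\Delta/2$ with probability at least $1-1/T$.

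Optimality of $\hat f$ gives $\|(I-Q)(\hat f-\theta)\|_2^2\le4h((I-Q)\xi)$. The coordinates of $\xi$ are independent, centered and bounded. Symmetrization and contraction therefore give $\mathbb Eh((I-Q)\xi)\le C\,\mathbb Eh((I-Q)z)$. By Markov's inequality, the expected fraction of coordinates where the second term exceeds $\Delta/2$ in magnitude is
$$\lesssim\frac{\kappa^{1/2-1/p}}{\sqrt n\,\Delta^2}\lesssim\frac{(n\Delta^2)^{-1/p}}\Delta.\qquad∎$$

### A.6 Proof of Proposition 1(d)

Apply Lemma 1 to $F$ with $\gamma=\Delta$ and $r=\sqrt{18\log(2T)}$. Since $H\lesssim\delta^{-p}$ and $p<1$, we can take $\delta$ equal to $\Delta^{1/(1-p)}$ divided by a polylogarithmic factor, so that $H\delta/\Delta\le2^{-13}$. Put
$$n_0=2^{13}Hr^2/\Delta^2\lesssim\Delta^{-2-p/(1-p)}.$$
For $n\ge n_0$, the hypotheses of Lemma 1 hold and $H\eta\le2^{-12}$. Thus $\mathrm{fat}(F_r|_S,\Delta)=0$.

Let $i\in S$, and let $\mathbf e_i$ be the $i$th basis vector. By the minimax theorem,
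$$\Delta\ge\sup_{f\in F_r}f_i=\min_v\big\{h(\mathbf e_i-v)+r\|v\|_2\big\}.$$
Predict $\hat\theta_i=\langle v,y\rangle$ for a minimizer $v$. The bias is at most $h(\mathbf e_i-v)$. With probability at least $1-1/T$, the noise is at most $r\|v\|_2$ in magnitude. ∎

## B ALGORITHM ANALYSIS

### B.1 Per-stage Properties

The function $\psi=\psi_\Delta$ is nondecreasing. It satisfies $\min\{u,1\}\le\psi(u)\le u$, and $\psi(cu)\le c\,\psi(u)$ for $c\ge1$. The algorithm's choice of $n$ attains $\psi(Z)$, because any $n>Z$ is worse than $n=0$.

**Lemma 5.** *Condition on the history before a stage, and let $u=NP(U)$.*

*(i) $\mathbb E[n+u\,q(n,\Delta)]\le4\psi(u)$.*

*(ii) The stage lasts at most $2N$ rounds in expectation.*

*(iii) For any fixed set $B$, the expected number of experiments on contexts in $B$ is at most $NP(B)$.*

*Proof.* We may assume $u>0$. The count $Z$ is binomial with mean $u$. Since $n\le Z$, we have $\mathbb En\le NP(U)$, which gives (ii) and (iii).

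If $Z\ge1$, then
$$n+u\,q(n,\Delta)\le\max\{1,u/Z\}\,\psi(Z)\le(u/Z+Z/u)\,\psi(u).$$
We have $\mathbb E[Z/u]=1$ and $\mathbb E[(u/Z)\mathbf 1\{Z\ge1\}]\le2u\,\mathbb E[1/(Z+1)]\le2$. The event $Z=0$ contributes at most $ue^{-u}\le\psi(u)$. ∎

### B.2 Proof of Theorem 1

Let $\Psi$ be the maximum in the theorem. Only epochs with $N\le2T$ can begin by round $T$, and there are $O(\log T)$ of them. Gaps are nonnegative, so we may run each of these epochs to completion. Fix one, and write $M_\ell=M(4\Delta_\ell)$.

**Failures.** Say that $x$ *fails* at level $\ell$ if $|\hat\tau_{ab}(x)-\tau_{ab}(x)|>\Delta_\ell$ for some pair in $A_\ell(x)$.

If $x$ has not failed before level $\ell$, then $A_\ell(x)$ contains every optimal action, and all its actions have gap at most $4\Delta_\ell$. This follows by induction. A level without failure never removes an optimal action, and it removes every action with gap above $2\Delta_\ell=4\Delta_{\ell+1}$. The active sets are nested, so after a first failure at level $\ell$, all remaining actions still have gap at most $4\Delta_\ell$.

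Let $e_\ell$ be the random $P$-mass of contexts that first fail at level $\ell$. Then $e_\ell\le M_\ell$. Define
$$X_\ell=N\Delta_\ell e_\ell,\qquad W=\max_\ell X_\ell .$$

**Bounding $W$.** Call level $\ell$ *crowded* if $\sum_{j<\ell}e_j>M_\ell$. This is determined before the level begins. At a crowded level,
$$X_\ell\le N\Delta_\ell M_\ell\le\sum_{j<\ell}2^{j-\ell}X_j\le\max_{j<\ell}X_j.\tag{3}$$
So $W$ is attained at an uncrowded level.

At an uncrowded level, every region $U$ has mass at most $2M_\ell$. Given $n$, the samples of a stage are i.i.d., with contexts drawn from $P(\cdot\mid U)$. The expected mass of wrong answers is thus at most $P(U)q(n,\Delta_\ell)$.

Each stage at least halves the expected mass of $U$. After $m$ stages, $N$ times the expected remaining mass is at most $\min\{1,2M_\ell\}\le\psi_{\Delta_\ell}(2NM_\ell)$. Let $n_\ell$ be the total number of experiments at level $\ell$. By Lemma 5(i), conditionally on the history before an uncrowded level,
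$$\mathbb E[\Delta_\ell n_\ell+X_\ell]\le\binom K2(4m+1)\,\Delta_\ell\,\psi_{\Delta_\ell}(2NM_\ell)\lesssim K^2\Psi.\tag{4}$$
Summing over the uncrowded levels gives $\mathbb EW\lesssim K^2\Psi$.

**Regret of the learned policy.** The mean gap of $\pi_m$ is at most
$$2\Delta_m+\sum_\ell4\Delta_\ell e_\ell\le(2+4mW)/N .$$
By Lemma 5(ii), the next epoch has conditional expected length $\lesssim K^2N$. Playing $\pi_m$ therefore costs $\lesssim K^4(1+\Psi)$ in expectation. Playing $\pi_0$ costs $O(K^2)$.

**Regret of the experiments.** Consider one stage at level $\ell$. By Lemma 5(iii), experiments on contexts that failed earlier have conditional expected cost at most $\sum_{j<\ell}4X_j\le4mW$.

Every other experiment costs at most $4\Delta_\ell$. At a crowded level, their conditional expected cost is at most $4N\Delta_\ell M_\ell\le4W$, by Lemma 5(iii) and (3). At an uncrowded level, their total cost is bounded by (4).

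An epoch has $\binom K2m^2$ stages, so its experiments cost $\lesssim K^4\Psi$. Summing over the epochs completes the proof. ∎

### B.3 Upper Bounds in Theorems 2 and 3

Let $u=TM(4\Delta)\le T$. We bound $\Delta\psi_\Delta(u)$ by choosing $n$. A choice $n>2T$ is harmless, since then $\psi_\Delta(u)\le u\le n$. The additive $O(1/T)$ in $q$ contributes $O(1)$.

**Theorem 2(i).** The claim is trivial for $\delta<1/T$. Let $\bar M=\sup_{t\ge\delta}M(t)/t$.

If $\Delta<\delta$, take $n=0$. This gives $\Delta\psi_\Delta(u)\le T\delta M(4\delta)\le4T\delta^2\bar M$.

If $\Delta\ge\delta$, take $n=\lceil d(\delta)/(\delta\Delta)\rceil$. Proposition 1(b) gives
$$\Delta\psi_\Delta(u)\lesssim\frac{d(\delta)}\delta+\frac{T\delta^2M(4\Delta)}\Delta\le\frac{d(\delta)}\delta+4T\delta^2\bar M .$$
Under the margin condition with $\alpha\le1$, we have $\bar M\le\delta^{\alpha-1}/t_0^\alpha$. ∎

**Theorem 3.** Put $\rho_0=(1+p)/(2+\alpha+p)$ and $\Delta_*=T^{-1/(2+\alpha+p)}$. We have $u\lesssim T\Delta^\alpha$. For $\Delta\le\Delta_*$, the choice $n=0$ gives $\Delta\psi_\Delta(u)\lesssim T^{\rho_0}$.

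For $\Delta\ge\Delta_*$, use Proposition 1(a) with $n=\lceil\sqrt{T\Delta^{\alpha-p}}/\Delta\rceil$. This gives
$$\Delta\psi_\Delta(u)\lesssim1+\sqrt{T\Delta^{\alpha-p}}.$$
The last term is monotone in $\Delta$. It equals $T^{\rho_0}$ at $\Delta_*$ and $\sqrt T$ at $1$. This proves the first case, and the second case when $p\ge1$.

Now let the class be absolutely convex with $p<1$. Put $\rho_1=1/(2+\alpha(1-p))$ and $\Delta^*=T^{-(1-p)\rho_1}$. For $\Delta\ge\Delta^*$, Proposition 1(d) gives
$$\Delta\psi_\Delta(u)\lesssim\Delta^{-1/(1-p)}\le T^{\rho_1}.$$
For $\Delta_*\le\Delta\le\Delta^*$, use Proposition 1(c) with $n=\lceil s/\Delta^2\rceil$ and $s=(T\Delta^{1+\alpha})^{p/(1+p)}$. This gives $\Delta\psi_\Delta(u)\lesssim1+s/\Delta$. The function $s/\Delta$ is monotone in $\Delta$. It equals $T^{\rho_0}$ at $\Delta_*$ and $T^{\rho_1}$ at $\Delta^*$. ∎

**Remark 1 (The offline rate).** Given $T$ fully observed samples with $K=2$, apply the oracle of Proposition 1(a) to the whole sample at each level with $\Delta_\ell\ge40\delta$. Eliminate actions as in Algorithm 1. Charging each context to its first failure bounds the expected per-round regret by
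$$\sum_\ell4\Delta_\ell\, q(T,\Delta_\ell)+160\,\delta M(160\delta)\lesssim\frac{d(\delta)}{T\delta}+\delta^{1+\alpha}.$$
This holds for every class and every $\alpha$.

## C LOWER BOUNDS

### C.1 Two Families of Instances

Take contexts $x_0,\dots,x_s$, with $P(x_i)=\mu/s$ for $i\ge1$ and the remaining mass on $x_0$. On these contexts, action 2 pays $1/2$ and action 1 pays a Bernoulli reward with mean $1/2+\tau(x)$. Let
$$\tau(x_0)=t_0\le\tfrac14,\qquad\tau(x_i)=\sigma_i\Delta,\qquad\Delta\le t_0,\qquad\mu\le(\Delta/t_0)^\alpha .$$
Every sign pattern $\sigma$ satisfies the margin condition. The Kullback–Leibler divergence between the Bernoulli laws with means $1/2\pm\Delta$ is at most $16\Delta^2$.

**Lemma 6.** *(i) Suppose $\mathcal G$ realizes every sign pattern and $32T\mu\Delta^2\le s$. Averaged over patterns, any policy learned from $T$ fully observed samples has expected per-round regret at least $\mu\Delta/4$. Hence every bandit algorithm has worst-case regret at least $T\mu\Delta/4$.*

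*(ii) Suppose $\mathcal G$ realizes the all-negative pattern and each pattern with exactly one positive sign. Then every bandit algorithm has worst-case regret at least $\min\{s/(32\Delta),\,T\mu\Delta/(4s)\}$.*

*Proof.* (i) Flipping one sign changes the law of the data by a divergence of at most $16T\mu\Delta^2/s\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So the average probability of a wrong action at each $x_i$ is at least $1/4$. In every round, a bandit algorithm's policy can be simulated from $T$ fully observed samples.

(ii) Suppose the regret under the all-negative pattern is at most $s/(32\Delta)$. Then for some $i$, action 1 is played at $x_i$ at most $1/(32\Delta^2)$ times in expectation. Flipping $\sigma_i$ changes the law of the history by a divergence of at most $1/2$, and so by at most $1/2$ in total variation.

Let $V\in[0,1]$ be the average over rounds of the conditional probability, given the history, that the algorithm would play action 1 at $x_i$. The regrets under the two patterns are at least $(T\mu\Delta/s)\,\mathbb E_0V$ and $(T\mu\Delta/s)(1-\mathbb E_iV)$. Their sum is at least $T\mu\Delta/(2s)$. ∎

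### C.2 Proof of Theorem 2(ii)

It suffices to treat $t_0=c_0/4$. Let $\delta$ be the largest number in $\{1,1/2,1/4,\dots\}$ with $T\delta^{2+\alpha}\le d(\delta)$. By maximality, and since $d(2)=1$, we have $d(2\delta)\le T(2\delta)^{2+\alpha}$. Hence $\mathfrak R_\alpha(T)\le2T(2\delta)^{1+\alpha}$.

Choose $s\ge c_0T\delta^{2+\alpha}$ points in $\{g_0=0\}$ that are $c_0\delta$-shattered. For each pattern $\sigma$, take $g_\sigma\in\mathcal G$ equal to $c_0\delta\sigma$ on them, and set
$$\tau_\sigma=\frac{1-g_\sigma(x_0)}4\,g_0+\frac{c_0}4\,g_\sigma .$$
The coefficients are nonnegative and sum to at most one, so $\tau_\sigma\in\mathcal G$. Also $\tau_\sigma(x_0)=t_0$ and $\tau_\sigma(x_i)=\sigma_i\Delta$, where $\Delta=c_0^2\delta/4$.

With $\mu=(c_0\delta)^\alpha/2$, we have $32T\mu\Delta^2\le s$. Lemma 6(i) gives both claims. ∎

### C.3 Lower Bounds in Theorem 3

On $\mathcal X=\{0,1,2,\dots\}$, consider functions with $|g(0)|\le1$ and $g(i)=c+v_i$ for $i\ge1$, where $|c|\le1/2$. Define two classes by the constraints
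$$\mathcal G_p:\ \sum_i|v_i|^p\le2^{-p}\quad(p>0),\qquad\qquad\mathcal G'_p:\ \sum_i i^{1/p-1}|v_i|\le\tfrac12\quad(p<1).$$
The class $\mathcal G'_p$ is absolutely convex, and so is $\mathcal G_p$ for $p\ge1$.

**Dimension.** Suppose $k$ positive contexts are $\delta$-shattered. Subtract the functions that realize a pattern with $\lfloor k/2\rfloor$ positive signs and its negation, and call their vectors $v$ and $v'$. Whatever the sign of $c-c'$, at least $\lfloor k/2\rfloor$ indices have $|v_i-v_i'|\ge2\delta$. In both classes, a vector has only $O(\delta^{-p})$ entries of magnitude at least $\delta$. Hence $d(\delta)=O(\delta^{-p})$.

**The offline term.** Both classes realize all sign patterns of size $\Delta$ on $s=\Theta(\Delta^{-p})$ contexts. Apply Lemma 6(i) with $\mu=\Delta^\alpha$ and $\Delta$ a small constant multiple of $\Delta_*$. This gives regret $\Omega(T^{\rho_0})$.

**The exploration term.** Take $c=-\Delta$, and let $v$ be zero or have a single entry equal to $2\Delta$. These functions realize the patterns of Lemma 6(ii).

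In $\mathcal G_p$, we may take $\Delta=1/4$, $\mu=1$ and $s=\lceil\sqrt T\rceil$. This gives regret $\Omega(\sqrt T)$.

In $\mathcal G'_p$, we may take $\Delta=\Delta^*/4$, $\mu=(4\Delta)^\alpha$ and $s=\lfloor(4\Delta)^{-p/(1-p)}\rfloor$. Both $s/\Delta$ and $T\mu\Delta/s$ are then $\Theta(T^{\rho_1})$. This gives regret $\Omega\big(T^{1/(2+\alpha(1-p))}\big)$. ∎
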